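\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic}
\usepackage[authoryear,square]{natbib}
\allowdisplaybreaks
\newcommand{\calS}{\mathcal S}
\newcommand{\calA}{\mathcal A}
\newcommand{\calZ}{\mathcal Z}
\newcommand{\calF}{\mathcal F}
\newcommand{\calK}{\mathcal K}
\newcommand{\calV}{\mathcal V}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\thit}{t_{\mathrm{hit}}}
\newcommand{\smin}{\widetilde\sigma_b}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\title{\textbf{A One-Visit Delay Removes the Markovian Bias of\\ Constant-Stepsize TD Critics}}
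\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporal-difference (TD) learning with a constant stepsize $\alpha$ is biased along a Markov trajectory. Smaller stepsizes, extrapolation and batching only shrink this bias. For finite discounted Markov decision processes (MDPs) with effective horizon $H$, we determine the bias exactly and then remove it. For every $\alpha\in(0,1]$, averaged off-policy TD converges to the action values of a distorted MDP that mixes the true kernel with the last-exit law of the behavior chain. The worst-case bias is $\Theta(\min\{\alpha H^2,H\})$, and the upper bound involves neither mixing nor coverage. Policy mirror descent (PMD) driven by such a critic can lose the same amount of value forever. In contrast, if each update is withheld until the next visit to the state that produced it, the asymptotic bias is zero for every stepsize and every irreducible behavior chain. The critic may then use $\alpha=1$ and need not converge. The resulting actor--critic makes one TD update per transition and has no parameter to tune. With entropy regularization of strength $\tau\le1/\log|\calA|$, its expected value gap after any number $T$ of transitions is $\mathcal O\bigl(H^3(\smin^{-1}+\thit)/(\tau T)\bigr)$, where $\smin$ is the behavior coverage and $\thit$ is the maximal hitting time. The bound has no logarithmic factor and no burn-in, and a matching lower bound holds for accuracies below $\tau$.
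\end{abstract}

\section{Introduction}

Actor--critic methods improve a policy with the help of a value estimate learned by TD updates \citep{sutton}. In regularized reinforcement learning the standard actor is PMD, which converges linearly with exact action values and needs $\widetilde{\mathcal O}(1/\epsilon)$ samples with sufficiently accurate estimates \citep{cen,lan}. Recent work replaces policy evaluation by a single TD update per policy step, first without regularization \citep{liu25,li26} and then with it \citep{chen}.

The stochastic theorem of \citet{chen} has an unusual feature. The critic stepsize $\alpha$ is any constant in $(0,1]$, so the critic need not ever become accurate. The actor succeeds because the signed critic errors cancel over time. Along a Markov trajectory, the cancellation is secured by collecting a batch longer than the mixing time before each update. Those authors ask whether the batch can be reduced to one transition. They also ask about sampled next actions, other output rules, and parameter choices that need less knowledge of mixing and coverage.

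Behind the first question lies a general obstacle: with Markov data, constant-stepsize stochastic approximation has a bias that averaging does not remove \citep{lauand}. For linear recursions, \citet{hu} express the mean iterate through a Markov jump linear system. \citet{huo} expand the bias in powers of a sufficiently small stepsize, relate it to the mixing time, and cancel finitely many terms by extrapolation. Expansions have since been obtained for Q-learning \citep{zhang} and two-timescale recursions \citep{madhu}. Other analyses control the dependence by discarding samples \citep{nagaraj} or by adapting the stepsize to the run length or to the chain \citep{li22,mou}. These results leave open the following question:
\begin{quote}
\emph{What does a TD critic with a non-vanishing stepsize compute along a Markov trajectory, and can it be made exactly right on average without knowing anything about the chain?}
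\end{quote}
We answer both parts for tabular MDPs. Write $H=(1-\gamma)^{-1}$. Table~\ref{tab} compares the resulting sample complexity with earlier work.

\begin{itemize}[leftmargin=*]
\item \textbf{The exact bias, and its cost to the actor.}
At every stepsize, averaged TD evaluates the target policy in an explicit \emph{last-exit MDP} (Theorem~\ref{thm:limit}). This gives the sharp worst-case bias $\Theta(\min\{\alpha H^2,H\})$. Online TD--PMD has a worst-case asymptotic value gap of the same order (Theorem~\ref{thm:fail}). In particular, the algorithm of \citet{chen} with batch length one and fixed $\alpha$ can fail however small its actor stepsize is.

\item \textbf{Exact removal of the bias.}
We withhold each TD update until the trajectory returns to the state at which it was made. The averaged critic is then consistent for every $\alpha\in(0,1]$ and every irreducible behavior chain, periodic or not. Its error has a sub-Gaussian tail at every sample size (Theorem~\ref{thm:eval}). No transition is discarded.

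\item \textbf{Optimal control with a critic that need not converge.}
With the delay, $\alpha=1$ and a universal actor schedule give a value gap of order $1/T$ for every strongly convex regularizer (Theorem~\ref{thm:main}). For entropy and $\epsilon\lesssim\tau$, the rate is minimax optimal up to an absolute constant over instances with a given bound on $\smin^{-1}+\thit$ (Theorem~\ref{thm:lower}). The last iterate and sampled next actions are covered as well.
\end{itemize}

\begin{table}[ht]
\centering\small
\caption{Samples needed for a regularized value gap $\epsilon\le\tau$, with $\tau h$ bounded. Rows marked $\dagger$ treat $\tau$, and the mixing constants where relevant, as fixed. With fixed mixing constants, $\thit=\mathcal O(\smin^{-1})$.}
\label{tab}
\begin{tabular}{@{}llll@{}}
\toprule
& Algorithm & Data & Sample complexity\\
\midrule
\citet{lan}$^\dagger$ & PMD & generative model & $\widetilde{\mathcal O}(|\calS||\calA|H^5/\epsilon)$\\
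\citet{aliu} & model-based, KL & generative model & $\widetilde{\mathcal O}(|\calS||\calA|H^3/(\tau\epsilon))$\\
\citet{chen}$^\dagger$ & TD--PMD, tuned batches & one trajectory & $\widetilde{\mathcal O}(H^5/(\smin\epsilon))$\\
This work, general $h$ & delayed TD--PMD, untuned & one trajectory & $\mathcal O((\smin^{-1}+\thit)H^4/(\lambda\tau\epsilon))$\\
This work, entropy & delayed TD--PMD, untuned & one trajectory & $\mathcal O((\smin^{-1}+\thit)H^3/(\tau\epsilon))$\\
\bottomrule
\end{tabular}
\end{table}

Several tools are borrowed. Signed critic errors come from \citet{li26} and \citet{chen}, and the first term of our corrector is the inverse-weight potential of the latter paper. Poisson equations are standard in stochastic approximation \citep{bmp}. The delay is related to updating at regeneration times \citep{marbach} and to the principle that arrivals see time averages \citep{wolff}. What differs here is that each row of the critic regenerates at its own state. Our variance estimate adapts the total-variance argument of \citet{azar} to a critic that does not converge. That mirror descent averages out critic errors was used by \citet{kozuno} to obtain minimax rates with a generative model.

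Section~\ref{sec:setting} sets up the problem. Section~\ref{sec:bias} treats the usual critic and Section~\ref{sec:delay} the delayed one. Section~\ref{sec:conclusion} discusses limitations. All proofs are in the appendices.

\section{Problem Setting and Preliminaries}\label{sec:setting}

\subsection{Regularized MDPs and behavior data}

\paragraph{Model and objective.}
The MDP has finite state and action sets $\calS$ and $\calA$, kernel $P$, rewards $r\in[0,1]$ and discount factor $\gamma\in[0,1)$. The available actions may depend on the state, and some state has at least two. Let $\calZ$ be the set of available pairs. Maxima over $p$ range over distributions on the available actions. For a regularizer $h$, write $h^\pi(s)=h(\pi(\cdot\mid s))$. We also write $\ip{\pi}{Q}(s)=\sum_a\pi(a\mid s)Q(s,a)$.

\begin{assumption}[Regularizer]\label{ass:h}
The function $h$ is continuous and $\lambda$-strongly convex in the $\ell_1$-norm on the simplex, and $-\Omega_h\le h\le0$ there.
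\end{assumption}

Adding a constant to $h$ changes no value gap, so the last condition is a normalization. The negative entropy has $\lambda=1$ and $\Omega_h=\log|\calA|$. For $\tau>0$, the regularized values solve
\[
V_\tau^\pi=\ip{\pi}{Q_\tau^\pi}-\tau h^\pi,\qquad Q_\tau^\pi=r+\gamma PV_\tau^\pi .
\]
They lie in $[0,M]$, where $M:=H(1+\tau\Omega_h)$. Strong convexity at the midpoint of two vertices gives $\Omega_h\ge\lambda/2$, and hence
\begin{equation}\label{eq:one}
1\le 2M/(\lambda\tau).
\end{equation}

Fix any initial distribution $\mu$ and put $J(\pi)=V_\tau^\pi(\mu)$. Let $\pi^*$ be the optimal policy and $J^*=J(\pi^*)$. Let $d^\pi(s,a)$ be the expected discounted number of visits to $(s,a)$ from $\mu$, and let $d^\pi(s)$ be its marginal. This measure has mass $H$, and
\begin{equation}\label{eq:flow}
J(\pi)=\sum_{s,a}d^\pi(s,a)[r(s,a)-\tau h^\pi(s)],\qquad
\gamma\sum_z d^\pi(z)P(s\mid z)=d^\pi(s)-\mu(s).
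\end{equation}

\paragraph{Behavior data.}
The learner observes one trajectory $s_1,a_1,s_2,\dots$ of a behavior policy $\pi_b$, started anywhere. Let $\calF_t$ be the history up to and including $s_t$, and let $\E_t=\E[\,\cdot\mid\calF_t]$.

\begin{assumption}[Coverage]\label{ass:b}
The policy $\pi_b$ gives positive probability to every available action, and its state chain $P_b$ is irreducible.
\end{assumption}

Both assumptions are in force throughout. Let $\nu$ be the stationary law of $P_b$, and put $\sigma(s,a)=\nu(s)\pi_b(a\mid s)$ and $\smin=\min_z\sigma(z)$. Let $m(x,s)$ be the expected time to reach $s$ from $x$, with $m(s,s)=0$, and put $\thit=\max_{x,s}m(x,s)$. If $d_{\rm TV}(P_b^t(x,\cdot),\nu)\le m_b\kappa_b^t$, as \citet{chen} assume, the classical identity $\nu(s)m(x,s)=\sum_{t\ge0}[P_b^t(s,s)-P_b^t(x,s)]$ gives $\thit\le 2m_b/[(1-\kappa_b)\min_s\nu(s)]$.

\subsection{Online TD--PMD}

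Algorithm~\ref{alg} keeps a working table $U_t$, which receives the TD updates, and a released table $Q_t$, which is read by the actor and by the TD targets. The \emph{immediate} version is ordinary expected TD(0). The \emph{delayed} version releases a row only when the trajectory is at its state. The order of the steps matters: the target at time $t$ reads the row of $s_{t+1}$ as it was released at the \emph{previous} visit to that state.

\begin{algorithm}[ht]
\caption{Online TD--PMD with an Immediate or a Delayed Critic}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} critic stepsize $\alpha\in(0,1]$. Set $U_1=Q_0=0$.
\FOR{$t=1,2,\dots$}
\STATE \textbf{(Release)} \emph{Immediate:} $Q_t=U_t$.
\STATE \phantom{\textbf{(Release)}} \emph{Delayed:} $Q_t(s_t,\cdot)=U_t(s_t,\cdot)$, and $Q_t(s,\cdot)=Q_{t-1}(s,\cdot)$ for $s\ne s_t$.
\STATE \textbf{(Policy update)} With $\bar Q_t=\frac{2}{t(t+1)}\sum_{j\le t}jQ_j$, set
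$\pi_t(\cdot\mid s)=\arg\max_p\{\ip{p}{\bar Q_t(s,\cdot)}-\tau h(p)\}$.
\STATE \textbf{(Sampling)} Observe $a_t\sim\pi_b(\cdot\mid s_t)$, its reward, and $s_{t+1}\sim P(\cdot\mid s_t,a_t)$.
\STATE \textbf{(Critic update)} With $v_t=\ip{\pi_t}{Q_t}-\tau h^{\pi_t}$, change only the entry
\[
U_{t+1}(s_t,a_t)=(1-\alpha)U_t(s_t,a_t)+\alpha\bigl[r(s_t,a_t)+\gamma v_t(s_{t+1})\bigr].
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

The actor is PMD in dual-averaging form. Since $(t-1)(\bar Q_t-\bar Q_{t-1})=2(Q_t-\bar Q_t)$, for the entropy it is exactly the PMD step
\begin{equation}\label{eq:pmd}
\pi_t(\cdot\mid s)=\arg\max_p\Bigl\{\ip{p}{Q_t(s,\cdot)}-\tau h(p)-\eta_t^{-1}\KL(p\,\|\,\pi_{t-1}(\cdot\mid s))\Bigr\},
\qquad \eta_t=\frac{2}{\tau(t-1)} .
\end{equation}
Rows are constant between visits, so $\bar Q_t$ can be updated lazily. With entropy, a transition costs $\mathcal O(|\calA|)$ operations, and the memory is $\mathcal O(|\calZ|)$. In \emph{evaluation mode} the policy update is replaced by $\pi_t\equiv\pi$, and $\tau=0$ is allowed.

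For any policy $\pi$, put $v_t^\pi=\ip{\pi}{Q_t}-\tau h^\pi$. Let $F_t=\max_\pi\sum_{j\le t}jv_j^\pi$ statewise, with $F_0=0$. The maximum is attained by $\pi_t$.

\begin{lemma}[Boundedness and actor stability]\label{lem:actor}
For any policy sequence, $0\le U_t,Q_t\le M-\tau\Omega_h$ and $0\le v_t^\pi\le M$. For the actor of Algorithm~\ref{alg}, set $\varepsilon_t=2M/[\lambda\tau(t+1)]$. Then, at every state,
\begin{gather}
\|\pi_t-\pi_{t-1}\|_1\le\varepsilon_t,\qquad \tau|h^{\pi_t}-h^{\pi_{t-1}}|\le M\varepsilon_t/2\qquad(t\ge2),\label{eq:stab}\\
tv_t-tM\varepsilon_t\le F_t-F_{t-1}\le tv_t\qquad(t\ge1).\label{eq:btl}
\end{gather}
\end{lemma}

\paragraph{Visit averages and time averages.}
Define
\[
\chi_t(s)=\mathbf 1\{s_t=s\}/\nu(s),\qquad c_t(s,s')=m(s_t,s)-m(s',s)\in[-\thit,\thit].
\]
Call a sequence \emph{null} if it equals $\E_t\Phi_{t+1}-\Phi_t$ for a uniformly bounded adapted process $\Phi$. Write $x_t\simeq y_t$ if $x_t-y_t$ is null. The next lemma says that a quantity which changes only on arrival at one state has the same average over visits to any state as over all times.

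\begin{lemma}[Decoupling]\label{lem:dec}
(a) Let $X$ be bounded and $\calF_t$-measurable. Let $X'$ be bounded and equal to $X$ on $\{s_{t+1}\ne s'\}$. Then, for every $s$,
\[
(\chi_t(s)-1)X=\E_t[c_{t+1}(s,s')X']-c_t(s,s')X .
\]
In particular, $\chi_t(s)\simeq1$.

(b) Let $e_t$ be null with $|\Phi_t|\le C$. If $0\le p_1\le\dots\le p_T$ are deterministic and $\sum_tp_t\le1$, then
\[
\Prob\Bigl(\Bigl|\sum_{t\le T}p_te_t\Bigr|>2Cp_T+x\Bigr)\le2\exp\Bigl(-\frac{x^2}{8C^2p_T}\Bigr)\qquad(x>0).
\]
Hence the uniform and the $t$-weighted averages of $e_t$ tend to zero almost surely.
\end{lemma}

\section{The Bias of the Immediate Critic}\label{sec:bias}

The immediate critic does not satisfy the hypothesis of Lemma~\ref{lem:dec}(a), because a row changes on \emph{leaving} its state. The current position of the chain carries information about that last departure.

For $x\ne s$ and $z=(s,a)$, consider the stationary behavior chain conditioned to be at $x$. Let $L(s'\mid x,z)$ be the probability that its most recent visit to $s$ used action $a$ and led to $s'$. For $x=s$, put $L=0$. Define
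\begin{equation}\label{eq:Palpha}
P_\alpha(s'\mid x,z)=\Bigl(1-\alpha\sum_{u}L(u\mid x,z)\Bigr)P(s'\mid z)+\alpha L(s'\mid x,z).
\end{equation}
The \emph{last-exit MDP} has states $(x,s)$, read as (previous state, current state). Action $a$ earns $r(s,a)$ and moves to $(s,s')$ with probability $P_\alpha(s'\mid x,s,a)$. The regularized action values of a policy $\pi(a\mid s)$ in this MDP are the unique solution of
\begin{equation}\label{eq:Qalpha}
Q^{\pi}_{\tau,\alpha}(x,s,a)=r(s,a)+\gamma\sum_{s'}P_\alpha(s'\mid x,s,a)
\Bigl[\sum_{a'}\pi(a'\mid s')Q^{\pi}_{\tau,\alpha}(s,s',a')-\tau h^\pi(s')\Bigr].
\end{equation}

\begin{lemma}[Last-exit identity]\label{lem:exit}
For the immediate critic, any adapted policy sequence, any state $x$ and any $z=(s,a)$,
\[
\chi_t(x)Q_t(z)\simeq r(z)+\gamma\sum_{s'}P_\alpha(s'\mid x,z)\,\chi_t(s)v_t(s').
\]
The associated process $\Phi$ has a bound that does not depend on the policy sequence.
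\end{lemma}

\begin{theorem}[Exact limit of constant-stepsize TD]\label{thm:limit}
Run the immediate critic in evaluation mode with any $\alpha\in(0,1]$. Almost surely,
\[
\frac1T\sum_{t\le T}Q_t\longrightarrow Q_\infty:=\sum_x\nu(x)Q^\pi_{\tau,\alpha}(x,\cdot),
\qquad\text{and}\qquad
\|Q_\infty-Q_\tau^\pi\|_\infty\le M\min\{\gamma\alpha H,1\}.
\]
Conversely, for all $\gamma\ge1/2$ and $\alpha\in(0,1]$, there is an instance with $\tau=0$ in which
$\|Q_\infty-Q_\tau^\pi\|_\infty\ge\frac1{320}\min\{\alpha H^2,H\}$.
\end{theorem}

\begin{theorem}[The actor inherits the bias]\label{thm:fail}
Consider Algorithm~\ref{alg} with the immediate critic.

(a) On every instance, $\limsup_T[J^*-J(\pi_T)]\le M\min\{6\alpha H,1\}$ almost surely.

(b) Let $\gamma\ge1/2$, $\alpha\in(0,1]$ and $\kappa=\min\{1,\alpha H\}/64$. There is an instance with three actions and an irreducible aperiodic behavior chain such that, for the entropy and every $0<\tau\le1/\log3$,
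\[
\liminf_{T\to\infty}\,[J^*-J(\pi_T)]\ge cH\min\{\kappa,\kappa^2/\tau\}\quad\text{almost surely},
\]
where $c>0$ is an absolute constant. The same bound holds for $\liminf_T\E[J^*-J(\pi_T)]$ if the actor is \eqref{eq:pmd} with any sufficiently small constant stepsize and a full-support initial policy.
\end{theorem}

For $\tau\le\kappa$ the two parts match. A critic stepsize as small as $1-\gamma$ can thus cost a constant fraction of the whole value range. The constant-stepsize scheme in part (b) is Algorithm~2 of \citet{chen} with batch length one.

\paragraph{An instance in which TD reverses cause and effect.}
Both lower bounds use the following MDP. Let $p=(1-\gamma)/2$, and choose $n$ with $\gamma^n\le1/8$ and $3\nmid n+2$.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item The decision state $o$ has actions $j\in\{+,-,0\}$, which the behavior policy takes with probabilities $p,p,\gamma$. Action $j$ leads to a state $u_j$, and each $u_j$ leads to a lottery state $y$. All states except $o$ have one action.
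\item From $y$ the chain moves to $o$ with probability $\gamma$, and to each of $c_+^1$ and $c_-^1$ with probability $p$. The two corridors $c_\pm^1\to\dots\to c_\pm^n\to u_\pm$ are deterministic.
\item Each $c_+^i$ pays $1$, the pair $(o,-)$ pays $\kappa$, and all other rewards are zero. We take $\mu=\delta_o$.
\end{itemize}
The behavior chain is irreducible, and it has cycles of the coprime lengths $3$ and $n+2$. The action at $o$ has no effect on the lottery. However, a visit to $u_\pm$ is preceded by the corridor $c_\pm$ with probability $\theta=p/(p+\gamma p)\ge1/2$. Hence
\begin{equation}\label{eq:example}
P_\alpha(\cdot\mid u_\pm,y)=(1-\alpha)P(\cdot\mid y)+\alpha\bigl[\theta\delta_{c_\pm^1}+(1-\theta)\delta_o\bigr],
\end{equation}
while $P_\alpha=P$ at every deterministic pair. Winning the lottery leads to $u_+$, and the critic behaves as though going to $u_+$ helped to win it.

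\section{TD--PMD with a One-Visit Delay}\label{sec:delay}

Throughout this section the critic is delayed. The row $Q_t(s',\cdot)$ now changes only on arrival at $s'$, so Lemma~\ref{lem:dec}(a) applies to every function of that row, linear or not. Put
\[
\Lambda=\frac1{\alpha\smin}+2\thit,\qquad \calK=\frac{\Lambda HM^2}{\lambda\tau}.
\]
We use the Bellman residual and a second-moment analogue, with squares taken entrywise:
\[
R_t=r+\gamma Pv_t-Q_t,\qquad
\widetilde R_t=\frac MH+\frac1M\Bigl(\gamma P\ip{\pi_t}{Q_t}^2-Q_t^2\Bigr).
\]
Neither need be small at any given time. The key fact is that $R_t$ cancels against slowly varying weights. For $w_t\in\mathbb R^{\calZ}$ and $1\le k\le n$, define
\[
\calV_{k,n}(w)=\|w_k\|_1+\|w_n\|_1+\sum_{t=k+1}^n\bigl(\|w_t-w_{t-1}\|_1+\varepsilon_t\|w_t\|_1\bigr),
\]
where $\varepsilon_t$ is replaced by $0$ in evaluation mode.

\begin{lemma}[Cancellation of residuals]\label{lem:res}
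If the $w_t$ are bounded and $\calF_t$-measurable, then
\[
\Bigl|\E_k\sum_{t=k}^n\ip{w_t}{R_t}\Bigr|\le\Lambda M\,\E_k\calV_{k,n}(w).
\]
If also $w_t\ge0$, then $\E_k\sum_{t=k}^n\ip{w_t}{\widetilde R_t}\ge-\Lambda M\,\E_k\calV_{k,n}(w)$.
\end{lemma}

For a fixed policy and fixed weights, the right-hand side does not grow with $n$. This is the exact removal of the bias.

\begin{theorem}[The delayed critic has no asymptotic bias]\label{thm:eval}
Run the delayed critic in evaluation mode with any $\alpha\in(0,1]$, and let $\widehat Q_T=T^{-1}\sum_{t\le T}Q_t$. For every $T\ge1$, we have $\|\E\widehat Q_T-Q_\tau^\pi\|_\infty\le2\Lambda HM/T$. Moreover, with probability at least $1-\delta$,
\[
\|\widehat Q_T-Q_\tau^\pi\|_\infty\le4M\sqrt{\frac{\Lambda H\log(2|\calZ|/\delta)}{T}} .
\]
In particular, $\widehat Q_T\to Q_\tau^\pi$ almost surely.
\end{theorem}

For control, the weights are the occupancy measures $d_t=d^{\pi_t}$, so we must bound $\ell_t=\|d_t-d_{t-1}\|_1$. The direct estimate is $\ell_t\le H^2\varepsilon_t$. For the entropy, the second part of Lemma~\ref{lem:res} saves a factor $H$. It shows that the noisy critic obeys a total-variance bound on average over time. Define
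\[
\omega_t^2=1+M^{-2}\sum_sd_t(s)\Var_{a\sim\pi_t(\cdot\mid s)}Q_t(s,a),\qquad t_0=\lceil2\calK/M\rceil+1 .
\]

\begin{lemma}[Occupancy drift]\label{lem:drift}
Let $h$ be the negative entropy. For $t\ge t_0$,
\[
\ell_t\le2HM\eta_t\omega_t,\qquad |J(\pi_t)-J(\pi_{t-1})|\le4M^2\eta_t\omega_t .
\]
For every integer interval $I\subset[t_0,\infty)$, we have $\E\sum_{t\in I}\omega_t\le5\max\{|I|,\Lambda H\}$.
\end{lemma}

\begin{theorem}[Value gap at every sample size]\label{thm:main}
Run Algorithm~\ref{alg} with the delayed critic and any $\alpha\in(0,1]$. Fix $T\ge1$ and draw $\widehat T\in\{1,\dots,T\}$ independently with $\Prob(\widehat T=t)\propto t$.

(a) For every regularizer satisfying Assumption~\ref{ass:h}, $\E[J^*-J(\pi_{\widehat T})]\le28H\calK/T$.

(b) For the negative entropy,
\[
\E[J^*-J(\pi_{\widehat T})]+\tau\,\E\sum_sd^{\pi^*}(s)\KL\bigl(\pi^*(\cdot\mid s)\,\|\,\pi_T(\cdot\mid s)\bigr)\le\frac{88\,\calK}{T}.
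\]

(c) For the negative entropy, the last iterate satisfies $\E[J^*-J(\pi_T)]\le250\,\calK\log(eT)/T$.
\end{theorem}

Substituting $\alpha=1$ and $M\le2H$ in part (b) gives the following bound. The algorithm uses none of $\epsilon$, $T$, $\mu$, $\pi_b$, $\smin$ and $\thit$.

\begin{corollary}[Sample complexity without tuning]\label{cor:sc}
For the entropy with $\tau\log|\calA|\le1$ and $\alpha=1$, we have $\E[J^*-J(\pi_{\widehat T})]\le\epsilon$ as soon as
\[
T\ge\frac{352\,(\smin^{-1}+2\thit)}{(1-\gamma)^3\,\tau\epsilon}.
\]
\end{corollary}

\begin{corollary}[Sampled next actions]\label{cor:sarsa}
Replace $v_t(s_{t+1})$ in the critic update by $Q_t(s_{t+1},a')-\tau h^{\pi_t}(s_{t+1})$, where $a'\sim\pi_t(\cdot\mid s_{t+1})$ is a fresh draw. Theorems~\ref{thm:eval} and~\ref{thm:main}(a) are unchanged. If $\alpha\le1/2$, Theorem~\ref{thm:main}(b,c) holds with the constants doubled.
\end{corollary}

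\begin{theorem}[Lower bound]\label{thm:lower}
Let $h$ be the negative entropy, and let $\gamma\ge3/4$, $0<\tau\le1$, $\Lambda_0\ge80H$ and $T\ge1$. There are two four-state instances with $\smin^{-1}+2\thit\le\Lambda_0$ such that every policy $\widehat\pi$ computed from $T$ transitions satisfies, on one of them,
\[
\E[J^*-J(\widehat\pi)]\ge c\min\Bigl\{\tau,\frac{\Lambda_0H^3}{\tau T}\Bigr\},
\]
where $c>0$ is an absolute constant.
\end{theorem}

Thus Corollary~\ref{cor:sc} is optimal on this class, up to an absolute constant, whenever $\epsilon<c\tau$. The construction is a trajectory version of the standard one of \citet{azar}. For generative models, the corresponding regularized lower bound is due to \citet{aliu}.

\section{Conclusion and Future Directions}\label{sec:conclusion}

The Markovian bias of tabular TD is carried entirely by the last exit from each state. Withholding that one update removes it at every stepsize, and the averaging already present in PMD is then enough for an optimal rate.

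The results have limits. The control bounds hold in expectation, and the last-iterate value bound has an extra logarithm. Optimality refers to the combined parameter $\smin^{-1}+\thit$. When $\thit\gg\smin^{-1}$, we do not claim optimality in $\smin$ alone, and tuned methods such as that of \citet{li22} confine mixing to a lower-order term in the unregularized problem. Finally, the delay relies on exact returns to a state under a fixed behavior policy. Whether it has an analogue under function approximation is open.

\appendix
\section{Proofs for Section~\ref{sec:setting}}

\subsection{Proof of Lemma~\ref{lem:actor}}
If $0\le Q_t\le M-\tau\Omega_h$, then $0\le v_t^\pi\le M$, and each TD target lies in $[0,1+\gamma M]=[0,M-\tau\Omega_h]$. The bounds follow by induction.

By strong convexity, $\|\pi_t-\pi_{t-1}\|_1\le\|\bar Q_t-\bar Q_{t-1}\|_\infty/(\lambda\tau)$. This is at most $\varepsilon_t$, because $\bar Q_t-\bar Q_{t-1}=\frac2{t+1}(Q_t-\bar Q_{t-1})$. Optimality of the two policies gives
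\[
\ip{\pi_t-\pi_{t-1}}{\bar Q_{t-1}}\le\tau(h^{\pi_t}-h^{\pi_{t-1}})\le\ip{\pi_t-\pi_{t-1}}{\bar Q_t}.
\]
Since $|\ip{\pi_t-\pi_{t-1}}{Q}|\le M\varepsilon_t/2$ whenever $0\le Q\le M$, this proves \eqref{eq:stab}. It also shows that
\begin{equation}\label{eq:lip}
|v_t^{\pi_t}-v_t^{\pi_{t-1}}|\le M\varepsilon_t .
\end{equation}
Finally, test the maximum defining $F_t$ at $\pi_{t-1}$, and the one defining $F_{t-1}$ at $\pi_t$. This is the be-the-leader argument \citep{kalai}, and it gives $tv_t^{\pi_{t-1}}\le F_t-F_{t-1}\le tv_t$. Together with \eqref{eq:lip} and $F_1=v_1$, it proves \eqref{eq:btl}.

\subsection{Proof of Lemma~\ref{lem:dec}}
(a) The mean return time to $s$ is $1/\nu(s)$. First-step analysis therefore gives
\[
\E_tm(s_{t+1},s)-m(s_t,s)=\chi_t(s)-1 .
\]
Hence $(\chi_t(s)-1)X=\E_t[c_{t+1}(s,s')X]-c_t(s,s')X$. The factor $c_{t+1}(s,s')$ vanishes when $s_{t+1}=s'$, so $X$ may be replaced by $X'$ inside the expectation.

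(b) Write $e_t=(\Phi_{t+1}-\Phi_t)-(\Phi_{t+1}-\E_t\Phi_{t+1})$. Summation by parts bounds the weighted sum of the first terms by $2Cp_T$. The weighted second terms are martingale differences bounded by $2Cp_t$, and $\sum_tp_t^2\le p_T$. Apply Azuma's inequality, and then the Borel--Cantelli lemma with $p_T\le2/T$.

\section{Proofs for Section~\ref{sec:bias}}

\subsection{Proof of Lemma~\ref{lem:exit}}
Here $Q_t=U_t$. The update gives $\E_tQ_{t+1}(z)-Q_t(z)=\alpha\sigma(z)\chi_t(s)(r+\gamma Pv_t-Q_t)(z)$, so
\begin{equation}\label{eq:own}
\chi_t(s)Q_t(z)\simeq\chi_t(s)(r+\gamma Pv_t)(z).
\end{equation}
Since $\chi_t(s)\simeq1$, this is the claim for $x=s$.

Now let $x\ne s$. Let $\nu(x)g(u)$ be the expected number of visits to $x$, counting time zero, before the chain started at $u$ first hits $s$. Then $g(s)=0$, and $g(u)-P_bg(u)=\mathbf 1\{u=x\}/\nu(x)$ for $u\ne s$. Summing over the time of the last visit to $s$ gives
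\[
L(s'\mid x,z)=\sigma(z)P(s'\mid z)g(s').
\]
These probabilities sum to one over $(a,s')$, so $P_bg(s)=1/\nu(s)$.

Put $\Phi_t=g(s_t)Q_t(z)$. If $s_t\ne s$, the entry $Q_t(z)$ does not change. If $s_t=s$, then $\Phi_t=0$. Treating the two cases separately,
\[
\E_t\Phi_{t+1}-\Phi_t=-\chi_t(x)Q_t(z)+\chi_t(s)\Bigl[Q_t(z)+\alpha\sum_{s'}L(s'\mid x,z)\bigl(r(z)+\gamma v_t(s')-Q_t(z)\bigr)\Bigr].
\]
Substitute \eqref{eq:own} and use \eqref{eq:Palpha} and $\chi_t(s)\simeq1$. Every process used is bounded in terms of $M$, $\alpha$ and the behavior chain alone.

\subsection{Proof of Theorem~\ref{thm:limit}}
Let $b_T(x,z)=T^{-1}\sum_{t\le T}\chi_t(x)Q_t(z)$. Let $\mathcal T$ be the $\gamma$-contraction on the right-hand side of \eqref{eq:Qalpha}. Lemmas~\ref{lem:exit} and~\ref{lem:dec} give $b_T-\mathcal Tb_T\to0$ almost surely, so $b_T\to Q^\pi_{\tau,\alpha}$. The limit formula follows from $\sum_x\nu(x)\chi_t(x)=1$.

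The kernels $P_\alpha$ and $P$ are within $\alpha$ in total variation, and $V_\tau^\pi\in[0,M]$. Thus $\|\mathcal TQ_\tau^\pi-Q_\tau^\pi\|_\infty\le\gamma\alpha M$, and contraction gives the bound $\gamma\alpha HM$. The bound $M$ is immediate.

For the converse, use the example with $\kappa=\tau=0$. Let $\pi^\pm$ always choose $\pm$. These two policies have the same true value at $o$. Let $W^\pm$ be their values in the last-exit MDP, which depend on the previous state only at $y$. Since
\[
W^-(c_+^1)-W^-(c_-^1)\ge(1-2\gamma^n)H\ge H/2,
\]
equation \eqref{eq:example} shows that the advantage of action $+$ under $\pi^-$ is at least $\gamma^3\alpha\theta H/2\ge\alpha H/32$. Under $\pi^+$, the last-exit MDP returns to $o$ in three steps with probability at least $(1-\alpha)\gamma$. The performance difference identity therefore gives
\[
W^+(o)-W^-(o)\ge\frac{\alpha H/32}{1-(1-\alpha)\gamma^4}\ge\frac{\alpha H^2}{32(4+\alpha H)}\ge\frac{\min\{\alpha H^2,H\}}{160}.
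\]
For the target policy $\pi^\pm$ we have $Q_\infty(o,\pm)=W^\pm(o)$. One of the two targets thus has an error of at least half this amount.

\subsection{Proof of Theorem~\ref{thm:fail}}
\paragraph{Part (a).}
A bar denotes the $t$-weighted average up to time $T$. Let $Q_t'(s,\cdot)$ be the row $U_j(s,\cdot)$ at the latest time $j\le t$ with $s_j=s$, and zero if there is none. That row has since been updated at most once, so $\|Q_t'-Q_t\|_\infty\le\alpha M$.

Fix $s'$ and put $X_t=\ip{\pi_t}{Q_t'}(s')-\tau h^{\pi_t}(s')$. Apply Lemma~\ref{lem:dec}(a) with $X=X_t$ and $X'=\ip{\pi_t}{Q_{t+1}'}(s')-\tau h^{\pi_t}(s')$. By \eqref{eq:stab}, $|X'-X_{t+1}|\le M\varepsilon_{t+1}$. Hence $(\chi_t(s)-1)X_t$ is null up to a term $\mathcal O(1/t)$. Since $|X_t-v_t(s')|\le\alpha M$, almost surely
\[
\bigl|\overline{\chi(s)v(s')}-\bar v(s')\bigr|\le2\alpha M+o(1).
\]
Average Lemma~\ref{lem:exit} over $x\sim\nu$ and over time, and replace $P_\alpha$ by $P$ at a further cost $\alpha M$. This gives
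\[
\|\bar Q_T-r-\gamma P\bar v\|_\infty\le3\alpha M+o(1).
\]
Summing \eqref{eq:btl} gives $\bar v(s)=\max_p\{\ip{p}{\bar Q_T(s,\cdot)}-\tau h(p)\}+\mathcal O(1/T)$. So $\bar Q_T$ solves the regularized optimality equation for a reward within $3\alpha M+o(1)$ of $r$, and $\pi_T$ is optimal for that reward. Its true gap is at most $2H$ times the perturbation. It is also at most $M$.

\paragraph{Part (b), Step 1: the corridors.}
Use the example with the stated $\kappa$, and note that $M\le2H$. Induction on $t$ gives $Q_t(c_-^i)\le\gamma^{n+1-i}M$, so $Q_t(c_-^1)\le H/4$. The entries of the other corridor dominate the recursion obtained by replacing $v_t(u_+)$ with zero. That recursion depends only on the trajectory, and its first entry converges almost surely to $(1-\gamma^n)H\ge7H/8$. Hence
\[
G_t:=Q_t(c_+^1)-Q_t(c_-^1)\ge H/2\qquad(t\ge t_*),
\]
where $t_*$ is almost surely finite and does not depend on the actor.

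\paragraph{Step 2: the actor prefers the wrong action.}
At states with one action, $v_t=Q_t$. Apply Lemma~\ref{lem:exit} at $(o,\pm)$, averaging over $x\sim\nu$, and then at $u_\pm$ and at $y$:
\begin{align*}
Q_t(o,\pm)&\simeq r(o,\pm)+\gamma\chi_t(o)Q_t(u_\pm)\simeq r(o,\pm)+\gamma^2\chi_t(u_\pm)Q_t(y)\\
&\simeq r(o,\pm)+\gamma^3\chi_t(y)\sum_{s'}P_\alpha(s'\mid u_\pm,y)v_t(s').
\end{align*}
By \eqref{eq:example}, the difference $D_t=Q_t(o,+)-Q_t(o,-)$ satisfies $D_t\simeq-\kappa+\gamma^3\alpha\theta\chi_t(y)G_t$. We have $\gamma^3\alpha\theta H/2\ge2\kappa$ and $\chi_t(y)\simeq1$. Thus
\[
D_t\ge\kappa+e_t-C\mathbf 1\{t<t_*\},
\]
where $e_t$ is null and all bounds are independent of the actor.

For Algorithm~\ref{alg}, $\tau\log[\pi_T(+\mid o)/\pi_T(-\mid o)]$ is the $t$-weighted average of $D_t$. It is therefore eventually positive, almost surely. For a constant stepsize $\eta$, the same quantity equals $\sum_{t\le T}\beta(1-\beta)^{T-t}D_t+o(1)$ with $\beta=\eta\tau/(1+\eta\tau)$. By Lemma~\ref{lem:dec}(b), if $\eta$ is small enough, it is positive with probability at least $1/2$ for all large $T$.

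\paragraph{Step 3: the loss in value.}
The discounted number $d(o)$ of visits to $o$ does not depend on the policy, and $d(o)\ge(1-\gamma^4)^{-1}\ge H/4$. Up to an additive constant,
\[
J(\pi)=d(o)\,[\kappa\pi(-\mid o)-\tau h^\pi(o)].
\]
With $x=\kappa/\tau$, the bracket has maximum $\tau\log(2+e^x)$. If $\pi(+\mid o)\ge\pi(-\mid o)$, then $\kappa\pi(-\mid o)\le\frac\kappa2[\pi(+\mid o)+\pi(-\mid o)]$, so the bracket is at most $\tau\log(1+2e^{x/2})$. In that case
\[
J^*-J(\pi)\ge\frac{H\tau}4\log\Bigl(1+\frac{(e^{x/2}-1)^2}{1+2e^{x/2}}\Bigr).
\]
The logarithm is continuous and positive for $x>0$. It is asymptotic to $x^2/12$ at zero and to $x/2$ at infinity. It is therefore at least an absolute constant times $\min\{x,x^2\}$, which completes the proof.

\section{Proofs for Section~\ref{sec:delay}}

\subsection{Proof of Lemma~\ref{lem:res}}
\paragraph{Step 1: a common form.}
Both residuals have the form $\mathsf R_t=b-\mathsf q_t+\gamma P\mathsf v_t^{\pi_t}$, with
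\[
(b,\mathsf u_t,\mathsf q_t,\mathsf v_t^\pi)=(r,\;U_t,\;Q_t,\;v_t^\pi)
\qquad\text{or}\qquad
\Bigl(\frac MH,\;\frac{U_t^2}M,\;\frac{Q_t^2}M,\;\frac{\ip{\pi}{Q_t}^2}M\Bigr).
\]
All these quantities lie in $[0,M]$. By \eqref{eq:stab} and \eqref{eq:lip}, $|\mathsf v_t^{\pi_t}-\mathsf v_t^{\pi_{t-1}}|\le M\varepsilon_t$ in both cases.

Fix $z=(s,a)$. When $s_t=s$, the release step ensures $U_t(z)=Q_t(z)$. In the first case, therefore,
\begin{equation}\label{eq:update}
\E_t\mathsf u_{t+1}(z)-\mathsf u_t(z)=\alpha\sigma(z)\chi_t(s)\mathsf R_t(z).
\end{equation}
In the second case \eqref{eq:update} holds with $\le$. Indeed, the TD target $Y$ satisfies $0\le Y\le(1-\gamma)M+\gamma\ip{\pi_t}{Q_t}(s_{t+1})$. Convexity of the square then gives
\begin{equation}\label{eq:convex}
[(1-\alpha)Q_t(z)+\alpha Y]^2\le(1-\alpha)Q_t(z)^2+\alpha\bigl[M^2/H+\gamma\ip{\pi_t}{Q_t}(s_{t+1})^2\bigr].
\end{equation}

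\paragraph{Step 2: the corrector.}
Define
\[
\Psi_t^\pi(z)=\frac{\mathsf u_t(z)}{\alpha\sigma(z)}-c_t(s,s)(b-\mathsf q_t)(z)-\gamma\sum_{s'}P(s'\mid z)\,c_t(s,s')\,\mathsf v_t^\pi(s').
\]
Then $\|\Psi_t^\pi\|_\infty\le\Lambda M$ and $\|\Psi_t^{\pi_t}-\Psi_t^{\pi_{t-1}}\|_\infty\le\Lambda M\varepsilon_t$.

Because of the delay, $\mathsf q_{t+1}(z)=\mathsf q_t(z)$ unless $s_{t+1}=s$, and $\mathsf v_{t+1}^{\pi_t}(s')=\mathsf v_t^{\pi_t}(s')$ unless $s_{t+1}=s'$. So Lemma~\ref{lem:dec}(a) applies to each term of $(\chi_t(s)-1)\mathsf R_t(z)$. Write $\mathsf R_t(z)=\chi_t(s)\mathsf R_t(z)-(\chi_t(s)-1)\mathsf R_t(z)$ and use \eqref{eq:update}. This yields
\[
\mathsf R_t=\E_t\Psi_{t+1}^{\pi_t}-\Psi_t^{\pi_t}
\]
in the first case, and the same relation with $\ge$ in the second.

\paragraph{Step 3: summation by parts.}
We have
\[
\sum_{t=k}^n\ip{w_t}{\Psi_{t+1}^{\pi_t}-\Psi_t^{\pi_t}}
=\ip{w_n}{\Psi_{n+1}^{\pi_n}}-\ip{w_k}{\Psi_k^{\pi_k}}
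+\sum_{t=k+1}^n\Bigl[\ip{w_{t-1}-w_t}{\Psi_t^{\pi_{t-1}}}+\ip{w_t}{\Psi_t^{\pi_{t-1}}-\Psi_t^{\pi_t}}\Bigr].
\]
The right-hand side is at most $\Lambda M\calV_{k,n}(w)$ in absolute value. Taking $\E_k$ proves both claims.

\subsection{Proof of Theorem~\ref{thm:eval}}
Let $P^\pi$ be the state--action kernel of $\pi$. Then $R_t=(I-\gamma P^\pi)(Q_\tau^\pi-Q_t)$. Fix $z$ and put $e_t=Q_\tau^\pi(z)-Q_t(z)$, so that $|e_t|\le M$. Row $z$ of $(I-\gamma P^\pi)^{-1}$ has $\ell_1$-norm $H$. Using it as a constant weight in Lemma~\ref{lem:res} gives
\[
\Bigl|\E_k\sum_{t=k}^ne_t\Bigr|\le B:=2\Lambda HM\qquad(k\le n).
\]
The case $k=1$ is the bias bound.

For the tail we use a convexity argument of the kind developed by \citet{rio}. Let $S_n=\sum_{t\le n}e_t$ and $\phi(x)=\cosh(ux)$, where $0<uM\le1/2$. Convexity and $\phi'(0)=0$ give
\[
\phi(S_n)-1\le\sum_{t\le n}\phi'(S_t)e_t=\sum_{k\le n}[\phi'(S_k)-\phi'(S_{k-1})]\sum_{t=k}^ne_t .
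\]
The bracket is $\calF_k$-measurable and is at most $2u^2M\phi(S_{k-1})$ in absolute value. Hence $\E\phi(S_n)\le1+2u^2MB\sum_{k=0}^{n-1}\E\phi(S_k)$. By induction, $\E\phi(S_T)\le\exp(2u^2MBT)$.

For $0<x\le TM$, take $u=x/(4MBT)$. Markov's inequality gives
\[
\Prob(|S_T|\ge x)\le2\exp\bigl(-x^2/(8MBT)\bigr).
\]
For larger $x$ the probability is zero. A union bound over $z$ and the Borel--Cantelli lemma finish the proof.

\subsection{Proof of Lemma~\ref{lem:drift}}
Here $\lambda=1$ and $\Lambda\ge2$. For $t\ge t_0$ we have $\Lambda HM\eta_t\le1$, and hence $2M\eta_t\le1$. Also $\varepsilon_t\le M\eta_t$.

\paragraph{Step 1: the occupancy increment.}
Since $0\le\bar Q_t\le M-\tau\log|\calA|$, we have $0\le-\tau\log\pi_t\le M$. Thus, at every state,
\[
Y_t:=Q_t-\tau\log\pi_t\in[0,2M],\qquad
\Var_{\pi_t}(\tau\log\pi_t)\le M\tau\log|\calA|\le M^2/H .
\]
By \eqref{eq:pmd}, $\pi_{t-1}\propto\pi_te^{-\eta_tY_t}$. Using $e^x\le1+x+x^2$ for $x\le1$,
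\[
\KL(\pi_t\,\|\,\pi_{t-1})=\log\E_{\pi_t}e^{-\eta_t(Y_t-\E_{\pi_t}Y_t)}
\le\eta_t^2\Var_{\pi_t}Y_t\le2\eta_t^2\bigl(\Var_{\pi_t}Q_t+M^2/H\bigr).
\]
Summing against $d_t$ gives $\sum_sd_t(s)\KL(\pi_t\|\pi_{t-1})(s)\le2M^2\eta_t^2\omega_t^2$.

Consider a trajectory started from $\mu$ and stopped after each action with probability $1-\gamma$. By the chain rule, the last sum is the KL divergence between its laws under $\pi_t$ and $\pi_{t-1}$. Its final pair has law $d_t/H$ or $d_{t-1}/H$, respectively. Pinsker's inequality gives $\ell_t/H\le2M\eta_t\omega_t$.

\paragraph{Step 2: the value increment.}
If two distributions satisfy $p\le e^xq$, then $-h(p)\le-\sum_ap_a\log q_a\le-e^xh(q)$. It follows that $h(q)-h(p)\le(1-e^{-x})|h(p)|\le x\log|\calA|$. This applies to $\pi_t$ and $\pi_{t-1}$ in either order with $x=2M\eta_t$. By \eqref{eq:flow},
\[
|J(\pi_t)-J(\pi_{t-1})|\le\frac MH\ell_t+2M\eta_tH\tau\log|\calA|\le4M^2\eta_t\omega_t .
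\]

\paragraph{Step 3: total variance.}
The flow equation in \eqref{eq:flow} gives
\[
\ip{d_t}{\widetilde R_t}\le M-\frac1M\sum_sd_t(s)\Var_{\pi_t}Q_t(s,\cdot)=M(2-\omega_t^2).
\]
Apply the second part of Lemma~\ref{lem:res} on $I$ with $w_t=d_t$. Since $\Lambda(\ell_t+H\varepsilon_t)\le3\Lambda HM\eta_t\omega_t\le3\omega_t$, we obtain
\begin{equation}\label{eq:self}
\E\sum_{t\in I}\omega_t^2\le2|I|+2\Lambda H+3\,\E\sum_{t\in I}\omega_t .
\end{equation}
Using $3\omega\le\omega^2/2+9/2$ gives $\E\sum_{t\in I}\omega_t^2\le13|I|+4\Lambda H$. The claim follows from the Cauchy--Schwarz inequality.

\subsection{Proof of Theorem~\ref{thm:main}}
\paragraph{Step 1: reduction to residuals.}
For any policy $\pi$, equation \eqref{eq:flow} gives
\[
\ip{d^\pi}{R_t}=J(\pi)-v_t(\mu)+\sum_sd^\pi(s)(v_t-v_t^\pi)(s).
\]
In particular, $\ip{d_t}{R_t}=J(\pi_t)-v_t(\mu)\in[-M,M]$, and
\begin{equation}\label{eq:pd}
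J(\pi)-J(\pi_t)+\sum_sd^\pi(s)(v_t-v_t^\pi)(s)=\ip{d^\pi-d_t}{R_t}.
\end{equation}
By \eqref{eq:btl}, at every state
\[
\sum_{t\le T}t(v_t-v_t^{\pi^*})\ge F_T-\sum_{t\le T}tv_t^{\pi^*}\ge0 .
\]
For the entropy, the middle expression equals $\frac{T(T+1)}2\tau\KL(\pi^*\|\pi_T)$. Multiply \eqref{eq:pd} with $\pi=\pi^*$ by $t$ and sum. The left-hand sides in parts (a) and (b) are then at most $2E_T/T^2$, where
\[
E_T:=\E\sum_{t\le T}t\ip{d^{\pi^*}-d_t}{R_t}.
\]

\paragraph{Step 2: parts (a) and (b).}
Apply Lemma~\ref{lem:res} with $w_t=td^{\pi^*}$ and with $w_t=td_t$. By \eqref{eq:one} and $t\varepsilon_t\le2M/(\lambda\tau)$, we have $2TH+H\sum_{t\le T}t\varepsilon_t\le6THM/(\lambda\tau)$. Therefore
\begin{equation}\label{eq:two}
\Bigl|\E\sum_{t=1}^Tt\ip{d^{\pi^*}}{R_t}\Bigr|\le6\calK T,\qquad
\Bigl|\E\sum_{t=k}^Tt\ip{d_t}{R_t}\Bigr|\le6\calK T+\Lambda M\,\E\sum_{t=k+1}^Tt\ell_t .
\end{equation}
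Coupling the two policies step by step gives $\ell_t\le\sum_{j\ge0}\gamma^j(j+1)\varepsilon_t=H^2\varepsilon_t$. Taking $k=1$ yields $E_T\le14H\calK T$, which proves (a).

For the entropy, \eqref{eq:one} gives $\calK/M\ge\Lambda H/2\ge1$. Hence $\max\{3,\Lambda H\}\le t_0\le4\calK/M$. The terms $t\ip{d_t}{R_t}$ with $t<t_0$ contribute at most $MTt_0/2\le2\calK T$ in absolute value. If $T\ge t_0$, use \eqref{eq:two} with $k=t_0$ for the remaining terms. Since $t\eta_t\le3/\tau$ for $t\ge3$, Lemma~\ref{lem:drift} gives
\[
\Lambda M\,\E\sum_{t=t_0+1}^Tt\ell_t\le6\calK\,\E\sum_{t=t_0+1}^T\omega_t\le30\calK T .
\]
Thus $E_T\le44\calK T$, which proves (b).

\paragraph{Step 3: comparison with an earlier iterate.}
Let $\Gamma_t=\E[J^*-J(\pi_t)]$. If $T<2t_0$, then $\Gamma_T\le M\le8\calK/T$ and (c) holds. Otherwise fix $T/2\le k<T$ and put $N=T-k$. Note that $\eta_t\le4/(\tau T)$ for $t>k$. We claim that
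\begin{equation}\label{eq:suffix}
\sum_{t=k}^Tt(\Gamma_t-\Gamma_k)\le124N\calK .
\end{equation}
If $N\le\Lambda H$, Lemma~\ref{lem:drift} gives $\Gamma_t-\Gamma_k\le\frac{16M^2}{\tau T}\cdot5\Lambda H=80\calK/T$ for $k<t\le T$, and \eqref{eq:suffix} follows.

Suppose that $N>\Lambda H$. By \eqref{eq:btl} and the definition of $F_T$,
\[
\sum_{t=k+1}^Ttv_t\ge F_T-F_k\ge\sum_{t=k+1}^Ttv_t^{\pi_k}.
\]
So \eqref{eq:pd} with $\pi=\pi_k$ bounds the left-hand side of \eqref{eq:suffix} by $\E\sum_{t=k}^T\ip{w_t}{R_t}$, where $w_t=t(d_k-d_t)$. These weights are adapted and $w_k=0$. With $D=\sum_{t=k+1}^T\ell_t$, we have
\[
\|w_T\|_1\le TD,\qquad \|w_t-w_{t-1}\|_1\le D+t\ell_t,\qquad \varepsilon_t\|w_t\|_1\le4HM/\tau .
\]
Hence $\calV_{k,T}(w)\le3TD+4NHM/\tau$. Lemma~\ref{lem:drift} gives $\E D\le40NHM/(\tau T)$, and Lemma~\ref{lem:res} now proves \eqref{eq:suffix}.

\paragraph{Step 4: part (c).}
We finish with the suffix-averaging argument of \citet{shamir}. Put $Z_k=\sum_{t=k}^Tt$ and $A_k=Z_k^{-1}\sum_{t=k}^Tt\Gamma_t$. Since $Z_{k+1}\ge kN$ and $Z_k\ge(N+1)T/2$, inequality \eqref{eq:suffix} gives
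\[
A_{k+1}-A_k=\frac{k(A_k-\Gamma_k)}{Z_{k+1}}\le\frac{248\calK}{T(T-k+1)} .
\]
Steps 1 and 2 give $A_{\lceil T/2\rceil}\le44\calK T/(T^2/4)=176\calK/T$. Summing over $k$ yields $\Gamma_T=A_T\le(176+248\log T)\calK/T$.

\subsection{Proof of Corollary~\ref{cor:sarsa}}
Include the earlier draws of $a'$ in $\calF_t$. The sampled target has the same range and conditional mean as before. So Lemma~\ref{lem:actor} and the first part of Lemma~\ref{lem:res} still hold, which proves the first claim.

Averaging over $a'$ adds $\alpha^2\gamma^2\Var_{\pi_t}Q_t(s_{t+1},\cdot)$ to the left-hand side of \eqref{eq:convex}. The second part of Lemma~\ref{lem:res} therefore holds with
\[
\mathsf v_t^\pi=\bigl[(1-\alpha)\ip{\pi}{Q_t}^2+\alpha\ip{\pi}{Q_t^2}\bigr]/M,
\]
which obeys the same range and Lipschitz bounds. For $\alpha\le1/2$, the corresponding residual satisfies $\ip{d_t}{\widetilde R_t}\le\frac M2(3-\omega_t^2)$. Then \eqref{eq:self} becomes
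\[
\E\sum_{t\in I}\omega_t^2\le3|I|+4\Lambda H+6\,\E\sum_{t\in I}\omega_t .
\]
This gives $\E\sum_{t\in I}\omega_t^2\le42|I|+8\Lambda H$. So Lemma~\ref{lem:drift} holds with $10$ in place of $5$, and the rest of the proof is unchanged.

\subsection{Proof of Theorem~\ref{thm:lower}}
\paragraph{The instances.}
Let $q=20/\Lambda_0\le1/(4H)$ and $\xi=\min\{1/H,(4HqT)^{-1/2}\}$. The states are $o,g_1,g_2,b$. At $o$, action $i\in\{1,2\}$ leads to $g_i$. At $g_i$, the action \emph{stay} pays $1$ and moves to $b$ with probability $p_i$, remaining at $g_i$ otherwise. The action \emph{quit} moves to $b$. The single action at $b$ moves to $o$ with probability $q$ and remains at $b$ otherwise. All other rewards are zero.

In the first instance $(p_1,p_2)=(1/H,1/H+\xi)$, and in the second the two are exchanged. The behavior policy is uniform, the trajectory starts at $b$, and $\mu=\delta_o$.

The expected time to reach or return to $o$ is at most $3+1/q\le2/q$. An excursion from $o$ visits any given state with probability at least $1/2$, and any given pair with probability at least $1/4$. Hence $\smin^{-1}\le8/q$ and $\thit\le6/q$, so $\smin^{-1}+2\thit\le\Lambda_0$.

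\paragraph{Separation.}
In the first instance, put
\[
x_i=V_\tau^*(g_i)-V_\tau^*(b),\qquad u_i=1+\gamma(1-p_i)x_i,\qquad f(u)=\tau\log(1+e^{u/\tau}).
\]
The optimality equations give $x_i=f(u_i)-(1-\gamma)V_\tau^*(b)$ and $(1-\gamma)V_\tau^*(b)\le qM\le1/2$. Since $f(u)\ge u$ and $1-\gamma(1-p_i)\le3/H$, it follows that $x_i,u_i\ge H/6$.

For $u\ge H/6$ we have $1-f'(u)\le\min\{1/2,6/H\}$. By the mean value theorem, for such a slope $f'$,
\[
x_1-x_2=f'\gamma\,[\gamma(x_1-x_2)+\xi x_2],\qquad\text{so}\qquad
x_1-x_2=\frac{f'\gamma\xi x_2}{1-f'\gamma^2}\ge\frac{\xi H^2}{128}.
\]
The optimal action values at $o$ thus differ by $D=\gamma(x_1-x_2)\ge\xi H^2/200$. In the two instances, $\pi^*(1\mid o)=\frac12\pm\frac12\tanh(D/2\tau)$.

Bounding $Q_\tau^{\widehat\pi}$ by $Q_\tau^*$ gives $J^*-J(\widehat\pi)\ge\tau\KL(\widehat\pi(\cdot\mid o)\|\pi^*(\cdot\mid o))$. If $\widehat\pi$ gives the better action probability at most $1/2$, Pinsker's inequality bounds this below by $\frac\tau2\tanh^2(D/2\tau)$.

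\paragraph{Indistinguishability.}
The expected number of entries into $o$ is at most $qT$, and each is followed by at most one \emph{stay} action in expectation. Each such action contributes at most $2H\xi^2$ to the KL divergence between the two laws of the data. This divergence is therefore at most $1/2$, and so is the total variation distance.

On one of the instances, $\widehat\pi$ must then give the better action probability at most $1/2$ with probability at least $1/4$. Its expected gap is at least $\frac\tau8\tanh^2(D/2\tau)\ge c'\min\{\tau,D^2/\tau\}$ for an absolute constant $c'>0$. Substituting $\xi$ and $q$, and using $H^2/\tau\ge\tau$, proves the theorem.

\end{document}
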